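# Contractivity of Gradient Steps in Bures–Wasserstein Space of Gaussian Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of accelerated fixed-point methods for Gaussian measures assumes that the iterated operator is a contraction. We determine when this holds for the gradient step of a geodesically $\lambda$-convex functional with $L$-Lipschitz gradient. The answer depends on how gradients at different points are compared. If they are compared along all linear couplings close to the identity, the Euclidean factor $1-h\lambda$ holds exactly for step sizes $h\le 3/(2L+\lambda)$. If only optimal couplings are used, the threshold is asymptotic to $3\pi/(4\sqrt{L^2-\lambda^2}\,\ln d)$ in dimension $d$. For parallel transport it is asymptotic to $3/((L-\lambda)\sqrt{2d})$. In all three cases we find the order of the best contraction rate. For optimal couplings, the worst-case Lipschitz constant tends to $\sqrt{1-2h\lambda+h^2L^2}$, so a quadratic dependence on the condition number cannot be avoided in high dimension.

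## 1 Introduction

Gaussian variational inference and the averaging of covariance matrices lead to minimization problems on the Bures–Wasserstein manifold $\mathcal N_0^d$ of centered nondegenerate Gaussians on $\mathbb R^d$. Such problems are often solved by a fixed-point iteration. Identify a Gaussian with its covariance $\Sigma$, and write $x\mapsto S(\Sigma)x$ for the Wasserstein gradient of the objective $\mathcal E$. The iterated operator is

$$G_h(\Sigma)=\operatorname{Exp}_\Sigma(-hS(\Sigma))=(\mathrm{Id}-hS(\Sigma))\,\Sigma\,(\mathrm{Id}-hS(\Sigma)).\tag{1}$$

Aksenov, Eigel and Oster [1] accelerate iterations of this kind by Anderson mixing, assuming that the operator contracts the distance $W_2$. Two notions of a Lipschitz gradient occur in their work. The convergence theorem uses the parallel transport $\mathcal P$:

$$\|S(\Sigma_1)-\mathcal P_{\Sigma_2}^{\Sigma_1}S(\Sigma_2)\|_{\Sigma_1}\le L\,W_2(\Sigma_1,\Sigma_2).\tag{P}$$

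To verify contractivity, they use the optimal coupling $\gamma$ of $\Sigma_1$ and $\Sigma_2$:

$$\int|S(\Sigma_1)x-S(\Sigma_2)y|^2\,d\gamma\le L^2\int|x-y|^2\,d\gamma.\tag{O}$$

We write (A) for the stronger requirement that this last inequality hold for all couplings $y=Mx$ with $\|M-\mathrm{Id}\|<1$, symmetric or not.

From (O) and $\lambda$-convexity along generalized geodesics, contractivity is deduced in [1, Appendix A.2] for $h<\lambda/L^2$. The resulting factor is $1-\Theta(\chi^{-2})$, where $\chi=L/\lambda$. In Euclidean space, steps of size $1/L$ give the factor $1-\chi^{-1}$. We ask whether this loss is real, and whether it matters which notion of smoothness is used.

**Contributions:** Both answers are affirmative. The results can be summarized as follows.

**Theorem 1 (Contractivity of gradient steps, informal statement).** *For geodesically $\lambda$-convex functionals on $\mathcal N_0^d$, $d\ge2$, the worst-case Lipschitz constant $\kappa(h)$ of $G_h$ behaves as in the table.*

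| Smoothness | Largest step with $\kappa(h)=1-h\lambda$ | Order of $1-\inf_h\kappa(h)$ for $\chi\ge4$ |
|---|---|---|
| (A) | $\dfrac{3}{2L+\lambda}$ | $\dfrac1\chi$ |
| (O) | $\sim\dfrac{3\pi}{4\sqrt{L^2-\lambda^2}\,\ln d}$ | $\dfrac1{\chi\min\{\chi,\ln d\}}$ |
| (P) | $\sim\dfrac{3}{(L-\lambda)\sqrt{2d}}$ | $\dfrac1{\chi\sqrt d}$ |

Thus the rate of [1] improves from quadratic to linear in $\chi$ at the price of a factor $\ln d$, and this factor is necessary. The proofs rest on an asymptotically sharp comparison of the three smoothness constants, and on a construction of functionals with prescribed gradient at an ill-conditioned covariance. On the balls used in [1], we also obtain dimension-free rates. For the Kullback–Leibler divergence, these reduce the dependence on the condition number of the target from the fourth power to the first.

**Limitations:** The lower bounds concern Lipschitz constants of $G_h$, and do not assert that its iterates converge slowly. The extremal functionals may depend on $h$. They exploit very ill-conditioned covariances at which $\mathrm{Id}-hS$ is indefinite, a situation that neither (O) nor (P) excludes. Global smoothness rules out the entropy, so Theorem 1 applies, for example, to the explicit half of a forward–backward scheme. The entropy is treated in Section 4.2.

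**Outline:** Section 2 recalls what is known about gradient steps in other geometries. Section 3 compares the smoothness conditions and describes the construction. Section 4 contains the contraction results and examples. The longer proofs are in the appendix.

## 2 Gradient steps in Euclidean space, on manifolds and for general measures

If $\lambda\,\mathrm{Id}\preceq\nabla^2f\preceq L\,\mathrm{Id}$ on a Euclidean space, then $\mathrm{Id}-h\nabla f$ has Lipschitz constant at most $\max\{|1-h\lambda|,|1-hL|\}$. This equals $1-h\lambda$ for $h\le2/(L+\lambda)$. For a $\lambda$-monotone, $L$-Lipschitz field that need not be a gradient, the best bound is

$$\sqrt{1-2h\lambda+h^2L^2},\tag{2}$$

attained by a scaled rotation. The estimate in [1] is of the second type. Theorem 6 shows that, under (O), Bures–Wasserstein gradients in high dimension attain (2).

On manifolds of constant curvature, Ghirardelli, Owren and Celledoni [9] give step sizes for which the geodesic Euler step of a cocoercive field is nonexpansive. Their bounds involve the curvature and the length of the step, whereas the curvature of $\mathcal N_0^d$ is unbounded. Park, Roy, Siegel and Bhattacharya [14] combine (P) with a generalized convexity to obtain rates towards a minimizer. Rates towards the minimizer in Gaussian variational inference are proved in [8, 11, 13]. For contractivity of the continuous flow see [2], and for the implicit step see [17].

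On the whole space $\mathcal P_2(\mathbb R^d)$, $d\ge2$, Cavagnari, Savaré and Sodini [7] show that a continuous geodesically convex functional is convex along every coupling. Two-sided bounds along geodesics therefore pass to the lift to $L^2$, where the Euclidean theory applies. Our results show that this principle fails on the Gaussian submanifold, and measure the failure.

## 3 The Bures–Wasserstein space of Gaussians

### 3.1 Geometric notions

Throughout, $d\ge2$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The letter $C$ denotes absolute constants.

We use the quotient description of the geometry [5, 16]. For square matrices $X,Y$,

$$W_2(XX^T,YY^T)=\min_{Q\in O(d)}|X-YQ|.\tag{3}$$

At an invertible $X$, the space $\mathbb R^{d\times d}$ is the orthogonal sum of the horizontal and vertical spaces

$$\mathcal H_X=\{UX:U^T=U\}=\{Z:X^TZ\text{ symmetric}\},\qquad \mathcal V_X=\{X\Omega:\Omega^T=-\Omega\}.$$

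A tangent vector $U$ at $\Sigma=XX^T$ has norm $\|U\|_\Sigma=|UX|$. If $T\succ0$ is the optimal map from $\Sigma$ to $\Sigma'$, the geodesic between them is $X_tX_t^T$ with $X_t=(1-t)X+tTX$. This segment consists of invertible matrices. Its velocity is horizontal at every time and has norm $W_2(\Sigma,\Sigma')$.

Functionals $\mathcal E$ are of class $C^2$ on $\mathcal N_0^d$. The symmetric matrix $S(\Sigma)$ is defined by $d\mathcal E(\Sigma)[\dot\Sigma]=\frac12\operatorname{Tr}(S\dot\Sigma)$. Formula (1) describes a push-forward, so it makes sense for every $h>0$, with possibly degenerate values.

Let $F(X)=\mathcal E(XX^T)$ and $N_X=\nabla^2F(X)$. Then $\nabla F(X)=SX$. Differentiating $\nabla F(XQ)=\nabla F(X)Q$ gives

$$N_Xv=Sv\qquad(v\in\mathcal V_X).\tag{4}$$

For $Z=u+v$ with $u\in\mathcal H_X$ and $v\in\mathcal V_X$, it follows that

$$\langle N_Xu,v\rangle=\langle Su,v\rangle,\qquad \langle Z,N_XZ\rangle=\langle u,N_Xu\rangle+\langle2u+v,Sv\rangle.\tag{5}$$

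Short horizontal segments project to geodesics, so the Riemannian Hessian is the compression of $N_X$ to $\mathcal H_X$. In particular, $\mathcal E$ is geodesically $\lambda$-convex if and only if $\langle u,N_Xu\rangle\ge\lambda|u|^2$ for all $X$ and all $u\in\mathcal H_X$.

### 3.2 Comparison of the smoothness conditions

With $\operatorname{pr}$ denoting orthogonal projection, set

$$L_{\rm P}=\sup_X\|\operatorname{pr}_{\mathcal H_X}N_X|_{\mathcal H_X}\|,\qquad L_{\rm O}=\sup_X\|N_X|_{\mathcal H_X}\|,\qquad L_{\rm A}=\sup_X\|N_X\|.$$

These are the best constants in (P), (O) and (A). For (P), this is the usual characterization by the Riemannian Hessian [6, Section 10.4]. For the coupling $y=Mx$, the inequality in (O) reads $|\nabla F(MX)-\nabla F(X)|\le L|MX-X|$. The other two claims follow by differentiating, or conversely integrating, along the segment from $X$ to $MX$.

Clearly $L_{\rm P}\le L_{\rm O}\le L_{\rm A}$. The reverse inequalities are as follows.

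**Theorem 2.** *There are numbers $\omega_d=\frac2\pi\ln d+O((\ln d)^{1/3})$ such that every functional on $\mathcal N_0^d$ satisfies*

$$L_{\rm A}\le(\sqrt{2d}+2)\,L_{\rm P},\qquad L_{\rm A}\le(\omega_d+2)\,L_{\rm O}.\tag{6}$$

*If it is geodesically $\lambda$-convex with $\lambda\ge0$, then also*

$$L_{\rm A}\le\omega_d\sqrt{L_{\rm O}^2-\lambda^2}+2L_{\rm O}.\tag{7}$$

*The best constants in (6) are asymptotic to $\sqrt{2d}$ and $\frac2\pi\ln d$ as $d\to\infty$.*

The proof is in Appendices A.1 and A.4. By (4), the task is to bound $S$. In an ordered eigenbasis of $\Sigma$, condition (O) controls the rectangular submatrices of $S$ on one side of the diagonal. Passing to the whole matrix costs the norm of triangular truncation, whose logarithmic growth is classical [3, 12]. Condition (P) controls only the columns below the diagonal, and only on average.

### 3.3 Construction of functionals with a prescribed gradient

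Let $\Pi_j$ be the orthogonal projection onto $E_j=\operatorname{span}(e_j,\dots,e_d)$. We call symmetric matrices $S_1,\dots,S_d$ a *chain* if

$$S_j-S_{j-1}=\Pi_j(S_j-S_{j-1})\Pi_j\qquad(2\le j\le d).$$

For a symmetric operator $N$ and a subspace $H$, let $\ell(N,H)$ denote any of the five numbers

$$\|\operatorname{pr}_HN|_H\|,\qquad\|N|_H\|,\qquad\|N\|,\qquad-\min_{u\in H,\,|u|=1}\langle u,Nu\rangle,\qquad-\lambda_{\min}(N).\tag{8}$$

The next statement uses $d\times2d$ factors of any rank, with $\mathcal H_X=\{Z:X^TZ\text{ symmetric}\}$.

**Proposition 3.** *For every chain and every $\delta>0$, there is a function $\mathcal E$ on the positive semidefinite matrices such that $F(X)=\mathcal E(XX^T)$ is smooth on $\mathbb R^{d\times2d}$ and the following hold.*

*(a) For all $X$ and each $\ell$ in (8), $\ \ell(\nabla^2F(X),\mathcal H_X)\le\max_j\ell(S_j,E_j)+\delta$.*

*(b) There are $\sigma_1,\dots,\sigma_{d-1}>0$ such that $S(\Sigma_s)=S_d$ for all small $s>0$, where $\Sigma_s=\operatorname{diag}(\sigma_1^2,\dots,\sigma_{d-1}^2,s^2)$.*

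The proof is in Appendix A.2. Restricting $F$ to matrices whose last $d$ columns vanish increases none of the numbers (8). Hence (a) controls $L_{\rm P}$, $L_{\rm O}$, $L_{\rm A}$ and geodesic convexity.

**Remark 3.1.** Suppose that $\nabla^2F\succeq\lambda\,\mathrm{Id}$ on $\mathbb R^{d\times2d}$, which is controlled by the fifth number in (8). The second moment matrix of any coupling $(x,y)$ factors as $\binom XY\binom XY^T$ with $X,Y\in\mathbb R^{d\times2d}$, and $\mathbb E|x-y|^2=|X-Y|^2$. Therefore $\rho\mapsto\mathcal E(\int xx^Td\rho)$ is $\lambda$-convex along every coupling in $\mathcal P_2(\mathbb R^d)$. Following [7], we then call $\mathcal E$ *totally $\lambda$-convex*. This implies the convexity along generalized geodesics assumed in [1].

## 4 Gradient steps on Bures–Wasserstein space

### 4.1 Contraction

We start with a criterion that needs convexity only in horizontal directions.

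**Proposition 4.** *Let $0\le\lambda<\Lambda$. Suppose that along the geodesic from $\Sigma$ to $\Sigma'$ the Riemannian Hessian is at least $\lambda$, and that $N_X\preceq\Lambda\,\mathrm{Id}$ there. Then*

$$W_2(G_h(\Sigma),G_h(\Sigma'))\le(1-h\lambda)\,W_2(\Sigma,\Sigma')\qquad\text{for }0<h\le\frac3{2\Lambda+\lambda}.$$

*Proof.* Let $X_t$ be the horizontal segment over the geodesic, with velocity $u$. Put $Y_t=X_t-h\nabla F(X_t)$. Fix $t$ and let $M=\mathrm{Id}-hN_{X_t}$. Then $\dot Y_t=Mu$, and $Y_t\Omega=M(X_t\Omega)$ for skew $\Omega$ by (4). Comparing $Y_{t+s}$ with $Y_te^{s\Omega}$ in (3) shows that the curve $Y_tY_t^T$ has metric speed at most $\operatorname{dist}(Mu,M\mathcal V_{X_t})$. It suffices to bound this distance by $q|u|$, where $q=1-h\lambda>0$.

Let $w\perp M\mathcal V_{X_t}$. Then $z=Mw$ is horizontal, so $\langle z,Mz\rangle\le q|z|^2$. The condition on $h$ gives $q+2M\succeq0$. Since $(q-x)^2(q+2x)=q^3-3qx^2+2x^3$,

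$$0\le\langle w,(q-M)^2(q+2M)w\rangle=q^3|w|^2-3q|z|^2+2\langle z,Mz\rangle\le q^3|w|^2-q|z|^2.$$

Thus $|z|\le q|w|$, and $\langle Mu,w\rangle=\langle u,z\rangle\le q|u||w|$, as required. ∎

Fix $0\le\lambda<L$. For $\bullet\in\{\mathrm A,\mathrm O,\mathrm P\}$, let $\kappa_\bullet(h)$ be the supremum of the Lipschitz constant of $G_h$ over all geodesically $\lambda$-convex functionals on $\mathcal N_0^d$ with $L_\bullet\le L$. Multiples of $\operatorname{Tr}\Sigma$ show that

$$\kappa_\bullet(h)\ge\max\{|1-h\lambda|,\,|1-hL|\}.\tag{9}$$

**Theorem 5 (Critical step sizes).**

*(i) For every $d\ge2$, $\kappa_{\rm A}(h)=1-h\lambda$ if and only if $h\le3/(2L+\lambda)$.*

*(ii) Set*

$$h_{\rm O}=\frac{3\pi}{4\sqrt{L^2-\lambda^2}\,\ln d},\qquad h_{\rm P}=\frac3{(L-\lambda)\sqrt{2d}}.$$

*Let $\bullet\in\{\mathrm O,\mathrm P\}$ and $0<\varepsilon<1$. For $d\ge d_0(\varepsilon,\lambda/L)$, we have $\kappa_\bullet(h)=1-h\lambda$ for all $h\le(1-\varepsilon)h_\bullet$, and $\kappa_\bullet(h)>1-h\lambda$ for all $h\ge(1+\varepsilon)h_\bullet$.*

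For $\lambda=0$, these are the thresholds for nonexpansiveness. Even under (A), the Euclidean value $2/L$ is replaced by $3/(2L)$. The next theorem describes what larger steps can achieve.

**Theorem 6 (Best rates).**

*(i) For each $h>0$, $\kappa_{\rm O}(h)$ is at most (2) and converges to (2) as $d\to\infty$. In contrast, $\kappa_{\rm P}(h)\to\infty$.*

*(ii) Let $\lambda>0$ and $\chi=L/\lambda\ge4$. For all $d\ge2$, with absolute implied constants,*

$$1-\inf_h\kappa_{\rm A}(h)\asymp\frac1\chi,\qquad1-\inf_h\kappa_{\rm O}(h)\asymp\frac1{\chi\min\{\chi,\ln d\}},\qquad1-\inf_h\kappa_{\rm P}(h)\asymp\frac1{\chi\sqrt d}.$$

*The middle relation remains true if $\kappa_{\rm O}$ is defined using only totally $\lambda$-convex functionals.*

Both theorems are proved in Appendix A.4. By the last assertion and Remark 3.1, the order $\chi^{-2}$ in [1] is optimal among dimension-free bounds under the hypotheses made there.

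### 4.2 Examples of operators

#### 4.2.1 The neighborhood of a nondegenerate minimizer

The loss in the dimension disappears near a nondegenerate fixed point. Let $\lambda_1^*\ge\dots\ge\lambda_d^*$ be the eigenvalues of $\Sigma_*$, and let $B_r$ be the closed $W_2$-ball of radius $r$ around it.

**Corollary 7.** *Let $S(\Sigma_*)=0$ and $r\le\frac14\sqrt{\lambda_d^*}$. Suppose that the Riemannian Hessian has spectrum in $[\lambda,L]$ on $B_{2r}$. For $h\le3/(4L+\lambda)$, the operator $G_h$ maps $B_r$ into itself and is $(1-h\lambda)$-Lipschitz there.*

*Proof.* A geodesic between points of $B_r$ stays in $B_{2r}$. On that ball, the least singular value of $X$ is at least $\sqrt{\lambda_d^*}-2r\ge2r$, by (3). Integrating the Hessian from $\Sigma_*$ gives $|SX|\le2rL$, so $\|S\|\le L$. By (5), $\langle Z,N_XZ\rangle\le L(|u|+|v|)^2\le2L|Z|^2$. Apply Proposition 4 with $\Lambda=2L$, and use $G_h(\Sigma_*)=\Sigma_*$. ∎

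#### 4.2.2 Kullback–Leibler divergence

**Corollary 8.** *Let $\mathcal E=\operatorname{KL}(\cdot\,|\,\rho_*)$, where $\rho_*\propto e^{-\phi}$ and $0\prec\lambda\,\mathrm{Id}\preceq\nabla^2\phi\preceq L\,\mathrm{Id}$. For $\alpha>0$ and $h\le3/(2L+4/\alpha+\lambda)$, the operator $G_h$ is $(1-h\lambda)$-Lipschitz on $\{\Sigma\succeq\alpha\,\mathrm{Id}\}$.*

*Proof.* Up to a constant, $F(X)=\mathbb E\phi(Xz)-\ln|\det X|$ with $z$ standard Gaussian. Hence

$$\langle Z,N_XZ\rangle=\mathbb E\langle Zz,\nabla^2\phi(Xz)Zz\rangle+\operatorname{Tr}\big((ZX^{-1})^2\big).$$

The last term is nonnegative for horizontal $Z$, and is always at most $\|X^{-1}\|^2|Z|^2$. On a geodesic between points of the given set, $X_0^TX_1=X_0^TTX_0\succeq0$. Thus $X_t^TX_t\succeq((1-t)^2+t^2)\alpha\,\mathrm{Id}\succeq\frac\alpha2\mathrm{Id}$, and Proposition 4 applies with $\Lambda=L+2/\alpha$. ∎

For $\rho_*=\mathcal N(0,\Sigma_*)$ and any $r<\frac12\sqrt{\lambda_d^*}$, take $\alpha=\lambda_d^*/4$ and $h=3\lambda_d^*/19$. Then $G_h$ contracts $B_r$ with factor $1-\frac3{19}\lambda_d^*/\lambda_1^*$. The estimates in [1, Appendix A.2] give $1-\Theta((\lambda_d^*/\lambda_1^*)^4)$, on a ball of radius of order $\lambda_d^*/\sqrt{\lambda_1^*}$.

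## 5 Conclusion and outlook

Three definitions of a Lipschitz gradient on $\mathcal N_0^d$ lead to critical steps of order $1/L$, $1/(L\ln d)$ and $1/(L\sqrt d)$. In particular, Riemannian smoothness and strong convexity do not provide global contractivity for any dimension-free step size. They do provide it on a ball around a nondegenerate minimizer, which is the setting of the local theory of Anderson mixing. We have not determined how the thresholds change when the condition number of the covariance is bounded.

## A Omitted proofs

### A.1 The inequalities in Theorem 2

We first show that a bounded Riemannian Hessian forces the gradient to vanish at the tip of the cone. This uses $d\ge2$.

**Lemma 9.** *If $L_{\rm P}<\infty$, then $|\nabla F(X)|\le L_{\rm P}|X|$ for all invertible $X$.*

*Proof.* The curve $t\mapsto\nabla F(tX)$, $t>0$, lies in the fixed space $\mathcal H_X=\mathcal H_{tX}$, which contains $X$. Its derivative $N_{tX}X$ is therefore horizontal and has norm at most $L_{\rm P}|X|$. So the curve has a limit $\xi(X)$ at $t=0$, and

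$$|\nabla F(tX)-\xi(X)|\le tL_{\rm P}|X|.$$

It remains to prove that $\xi=0$.

The functions $F_t(X)=(F(tX)-F(t\,\mathrm{Id}))/t$ vanish on $O(d)$ and have gradients $\nabla F(tX)$. They converge locally in $C^1$ to a function $F_0$ of $XX^T$ with $\nabla F_0=\xi$. Their horizontal Hessians are bounded by $tL_{\rm P}$. Thus $s\mapsto F_0((\mathrm{Id}+sU)X)$ is affine for symmetric $U$, as long as $\mathrm{Id}+sU\succ0$. Using segments that start at $\mathrm{Id}$, we obtain

$$F_0(X)=\operatorname{Tr}\big(B((XX^T)^{1/2}-\mathrm{Id})\big),\qquad B=\xi(\mathrm{Id})=B^T.$$

Take orthonormal $x,y$, put $U=xy^T+yx^T$ and $X=xx^T+\varepsilon\,\mathrm{Id}$, and let $\varepsilon\downarrow0$. It follows that

$$s\mapsto\frac{(x+sy)^TB(x+sy)}{\sqrt{1+s^2}}$$

is affine on $(-1,1)$. Since $\sqrt{1+s^2}$ is not a rational function, the numerator vanishes identically. Hence $B=0$, $F_0=0$ and $\xi=0$. ∎

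To estimate $N_X$ at a given point, we may assume after orthogonal changes of coordinates that $X=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Split $S=\Delta+S^\circ$ into its diagonal and off-diagonal parts.

**Lemma 10.** *We have $|\Delta v|\le L_{\rm P}|v|$ for $v\in\mathcal V_X$, and $|S^\circ|\le\sqrt{2d}\,L_{\rm P}$.*

*Proof.* Let $I$ be a set of at least two indices. Restrict $\mathcal E$ by varying the principal block of $\Sigma$ indexed by $I$ and freezing all other entries. Horizontal vectors of the smaller problem extend by zero to horizontal vectors, so $L_{\rm P}$ does not increase. Lemma 9 gives

$$\sum_{i,j\in I}S_{ij}^2\sigma_j^2\le L_{\rm P}^2\sum_{j\in I}\sigma_j^2.\tag{10}$$

Using two-element sets, we find

$$|\Delta X\Omega|^2=\sum_{i<j}\Omega_{ij}^2(S_{ii}^2\sigma_i^2+S_{jj}^2\sigma_j^2)\le L_{\rm P}^2|X\Omega|^2.$$

Next put $c_j=\sum_{i>j}S_{ij}^2$. With $I=\{k,\dots,d\}$, (10) yields

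$$\sum_{j\ge k}c_j\sigma_j^2\le L_{\rm P}^2\sum_{j\ge k}\sigma_j^2.$$

This also holds for $k=d$, because $c_d=0$. Multiply by $\sigma_k^{-2}-\sigma_{k-1}^{-2}\ge0$, where $\sigma_0^{-2}=0$, and sum over $k$. The result is $\frac12|S^\circ|^2=\sum_jc_j\le dL_{\rm P}^2$. ∎

The next proof uses the finite form of Arveson's distance formula [4, 15]. It states that if the blocks $M_{pq}$ with $p\le q$ of a block matrix are given, possibly rectangular, then the remaining blocks can be chosen so that

$$\|M\|=\max_k\|(M_{pq})_{p\le k\le q}\|.$$

**Lemma 11.** *Suppose that $|\langle Su,v\rangle|\le\nu|u||v|$ for all $u\in\mathcal H_X$ and $v\in\mathcal V_X$. Then $\|S^\circ\|\le\omega_d\nu$, where $\omega_d=\frac2\pi\ln d+C(\ln d)^{1/3}$.*

*Proof.* **Rectangles.** Fix $k$. Let $x$ be supported on indices $i<k$, and $y$ on indices $j\ge k$. The matrices

$$u=ye_k^T+\sum_{j>k}\frac{\sigma_j}{\sigma_k}y_j\,e_ke_j^T,\qquad v=xe_k^T-\sum_{i<k}\frac{\sigma_k}{\sigma_i}x_i\,e_ke_i^T$$

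are horizontal and vertical, respectively. Only column $k$ can be nonzero in both, so $\langle Su,v\rangle=x^TSy$. If all ratios that occur with nonzero coefficients are at most $\vartheta$, then

$$|x^TSy|\le(1+\vartheta^2)\,\nu|x||y|.\tag{11}$$

The value $\vartheta=1$ is always allowed.

Let $R=2(\ln d)^{1/3}>1$. Group the indices by the value of $\lfloor\log_R\sigma_i\rfloor$, and number the nonempty groups consecutively $1,\dots,n$. For the rest of this proof, $S_{pq}$ denotes the corresponding block of $S$.

**Diagonal blocks.** In a group with at least two indices, let $x,y$ be orthonormal eigenvectors of $S_{pp}$ for its extreme eigenvalues $s_+$ and $s_-$. Then $u=(xy^T+yx^T)X$ is horizontal and $v=(xy^T-yx^T)X^{-1}$ is vertical. Moreover $|u||v|\le2R$ and $\langle Su,v\rangle=s_+-s_-$. The diagonal entries of $S_{pp}$ lie in $[s_-,s_+]$, so its off-diagonal part has norm at most $s_+-s_-\le2R\nu$.

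**Nearby blocks.** By (11), every block with $p\ne q$ has norm at most $2\nu$. The six block diagonals with $1\le|p-q|\le3$ therefore contribute at most $12\nu$.

**Distant blocks.** For the rectangle $p\le m-2$, $q\ge m+2$, choose $k$ in group $m$. Then (11) holds with $\vartheta=1/R$. Apply Arveson's formula with the column index shifted by four, and pad with zeros. We obtain a matrix $K$ with $\|K\|\le(1+R^{-2})\nu$ and $K_{pq}=S_{pq}$ for $q-p\ge4$.

We now use the standard Fourier estimate for triangular truncation (cf. [3]). The matrix $(e^{i(q-p)\theta}K_{pq})$ is unitarily equivalent to $K$. Averaging it over $[-\pi,\pi]$ against

$$2\sum_{l=1}^n\sin l\theta=(1-\cos n\theta)\cot\tfrac\theta2+\sin n\theta$$

produces $i(\operatorname{sgn}(q-p)K_{pq})$. The mean absolute value of this kernel is at most

$$1+\frac2\pi\int_0^\pi\frac{1-\cos n\theta}\theta\,d\theta\le\frac2\pi\ln d+C.$$

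The indicator of $q-p\ge4$ differs from $\frac12(1+\operatorname{sgn}(q-p))$ only on four block diagonals. Hence the part of $S$ with $q-p\ge4$ has norm at most $(\frac1\pi\ln d+C)\|K\|$, and so does its transpose.

Altogether, $\|S^\circ\|\le\nu\big(2R+12+(1+R^{-2})(\frac2\pi\ln d+C)\big)$, which proves the claim. ∎

*Proof of (6) and (7).* Let $Z=u+v$ be a unit vector, decomposed as in (5). By Lemma 10,

$$|\langle u,N_Xu\rangle|+|\langle2u+v,\Delta v\rangle|\le L_{\rm P}(|u|+|v|)^2\le2L_{\rm P}.$$

The remaining term in (5) is $\langle Z,S^\circ Z\rangle-\langle u,S^\circ u\rangle$. The operator $Z\otimes Z-u\otimes u$ on $\mathbb R^{d\times d}$ has at most two nonzero eigenvalues $\gamma_+\ge0\ge\gamma_-$, and $\gamma_+^2+\gamma_-^2=1-|u|^4\le1$. The extreme eigenvalues $s_\pm$ of $S^\circ$ satisfy $s_+^2+s_-^2\le|S^\circ|^2$. The remaining term is thus at most $s_+\gamma_++s_-\gamma_-\le|S^\circ|$. The same argument applies to $-S^\circ$, and Lemma 10 gives the first inequality in (6).

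By (5), Lemma 11 applies with $\nu=L_{\rm O}$. If $\mathcal E$ is $\lambda$-convex, the horizontal part of $N_Xu$ has norm at least $\lambda|u|$, so we may take $\nu=\sqrt{L_{\rm O}^2-\lambda^2}$. Finally,

$$|\langle Z,N_XZ\rangle|\le|\langle u,N_Xu\rangle|+2|\langle N_Xu,v\rangle|+|\langle v,\Delta v\rangle|+\|S^\circ\|\le2L_{\rm O}+\omega_d\nu.\qquad∎$$

### A.2 Proof of Proposition 3

Each number $\ell(N,H)$ in (8) is convex in $N$, monotone in $H$ and invariant under isometries. On an orthogonal sum $(N'\oplus N'',H'\oplus H'')$, it is the maximum of its values on the summands. Moreover,

$$X^i\to X,\quad N^i\to N\quad\Longrightarrow\quad\limsup_i\ell(N^i,\mathcal H_{X^i})\le\ell(N,\mathcal H_X),\tag{12}$$

because limits of unit vectors in $\mathcal H_{X^i}$ belong to $\mathcal H_X$.

Put $K_1=S_1$ and $K_j=S_j-S_{j-1}$. Let $\Sigma^{(j)}$ be the Schur complement of the leading $(j-1)\times(j-1)$ block of $\Sigma$, viewed as a matrix supported on $E_j$. In particular $\Sigma^{(1)}=\Sigma$. Where the leading block is invertible, define

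$$\Psi_j(X)=\tfrac12\operatorname{Tr}\big(K_j(XX^T)^{(j)}\big).$$

At a diagonal $\Sigma$, the derivative of $\Sigma^{(j)}$ is $\dot\Sigma\mapsto\Pi_j\dot\Sigma\Pi_j$. At such points, the functional corresponding to $\Psi_1+\dots+\Psi_k$ therefore has $S=S_k$.

Write $X_k$ for the $d\times2d$ diagonal matrix with diagonal $(\sigma_1,\dots,\sigma_k,0,\dots,0)$, so that $X_0=0$. We construct smooth functions $F_1,\dots,F_d$, invariant under right multiplication by $O(2d)$, such that:

- $F_k$ satisfies (a) with $(k-1)\delta/d$ in place of $\delta$;
- $F_k=\Psi_1+\dots+\Psi_k$ near $X_{k-1}$.

Then $F=F_d$ is a function of $XX^T$ and satisfies (a) and (b).

Take $F_1=\Psi_1$. Its Hessian acts as $S_1$ on each column, so it has the required properties. Given $F_k$ with $k<d$, choose $\sigma_k>0$ so small that $F_k=\Psi_1+\dots+\Psi_k$ also holds near $X_k$.

**The Hessian at $X_k$.** If the first $k$ columns of $Z$ vanish, then $ZX_k^T=0$. Differentiating $\nabla F_k=S(XX^T)X$ gives $\nabla^2F_k(X_k)Z=S_kZ$. Since the Hessian is symmetric, it splits between the first $k$ columns and the remaining ones. The horizontal space splits in the same way:

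$$\nabla^2F_k(X_k)=N'\oplus S_k\oplus\dots\oplus S_k,\qquad\mathcal H_{X_k}=H'\oplus E_{k+1}\oplus\dots\oplus E_{k+1}.$$

Let $Z_{22}$ be obtained from $Z$ by setting its first $k$ rows and columns to zero. For $X=X_k+Z$, the Schur complement is $(XX^T)^{(k+1)}=Z_{22}Z_{22}^T+O(|Z|^3)$. Thus $\Psi_{k+1}$ and its gradient vanish at $X_k$, and for $\eta\in[0,1]$,

$$\nabla^2F_k(X_k)+\eta\nabla^2\Psi_{k+1}(X_k)=N'\oplus\bigoplus\big((1-\eta)S_k+\eta S_{k+1}\big).\tag{13}$$

By convexity, the value of $\ell$ on this operator and the space $\mathcal H_{X_k}$ is at most

$$\max\{\ell(\nabla^2F_k(X_k),\mathcal H_{X_k}),\ \ell(S_{k+1},E_{k+1})\}.\tag{14}$$

**Cutting off.** We localize $\Psi_{k+1}$ with a standard logarithmic cutoff. Let $\varrho$ be the distance to the compact orbit $X_kO(2d)$. Near the orbit, $\varrho^2$ is smooth, $\Psi_{k+1}=O(\varrho^2)$ and $\nabla\Psi_{k+1}=O(\varrho)$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\varepsilon>0$, set

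$$\eta_\varepsilon=\zeta(\ln\varrho/\ln\varepsilon),\qquad F_{k+1}=F_k+\eta_\varepsilon\Psi_{k+1}.$$

The cutoff equals $1$ for $\varrho\le\varepsilon^2$ and $0$ for $\varrho\ge\varepsilon$. So $F_{k+1}$ is smooth, invariant and of the required form near $X_k$. The derivatives of $\eta_\varepsilon$ of order $i=1,2$ are $O(\varrho^{-i}/|\ln\varepsilon|)$. Uniformly in $X$,

$$\nabla^2F_{k+1}=\nabla^2F_k+\eta_\varepsilon\nabla^2\Psi_{k+1}+O(1/|\ln\varepsilon|).$$

Suppose that (a), with error $k\delta/d$, failed at points $X^i$ along a sequence $\varepsilon_i\to0$. Then $\varrho(X^i)<\varepsilon_i$, and by invariance we may assume that $X^i\to X_k$. Along a subsequence, the Hessians converge to an operator of the form (13). Now (12) and (14) contradict the induction hypothesis. A sufficiently small $\varepsilon$ therefore completes the step. ∎

### A.3 Lower bounds from chains

Call a chain *admissible* for (P), (O) or (A) if two conditions hold for every $j$. First, $\langle x,S_jx\rangle\ge\lambda|x|^2$ on $E_j$. Second, the corresponding norm $\|\Pi_jS_j\Pi_j\|$, $\|S_j\Pi_j\|$ or $\|S_j\|$ is at most $L$.

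**Lemma 12.** *Suppose that a chain is admissible for $\bullet$, and that*

$$S_de=ce+be_d,\qquad S_de_d=be+ae_d$$

*for a unit vector $e\perp e_d$ and some $b>0$. Put $p=1-ha$, $m=hc-1$ and $\beta=hb$. Then*

$$\kappa_\bullet(h)^2\ge\frac{(pm+\beta^2)^2}{m^2+\beta^2}=p^2+\beta^2\,\frac{p(2m-p)+\beta^2}{m^2+\beta^2}.\tag{15}$$

*If all $S_j\succeq\lambda\,\mathrm{Id}$, this holds already within the totally $\lambda$-convex functionals. In particular,*

$$a=\lambda\ \text{ and }\ h(2c+\lambda)>3\quad\Longrightarrow\quad\kappa_\bullet(h)>1-h\lambda.\tag{16}$$

*Proof.* Replacing $S_j$ by $(1-\varepsilon)S_j+\varepsilon\frac{L+\lambda}2\mathrm{Id}$ makes the constraints strict. Since (15) is continuous in $a,b,c$, we may assume that they are strict. Proposition 3 then gives a functional in the class with $G_h(\Sigma_s)=T\Sigma_sT$, where $T=\mathrm{Id}-hS_d$.

For $y=\beta e-me_d$, we have $Ty=-(pm+\beta^2)e_d$. The marginal of $G_h(\Sigma_s)$ in the direction $y/|y|$ therefore has standard deviation $s|pm+\beta^2|/|y|$. Taking a marginal does not increase $W_2$, and $W_2(\Sigma_s,\Sigma_{s'})=|s-s'|$. This proves (15).

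In (16), the hypothesis says that $2m>p$. The conclusion follows from (15) if $p\ge0$, and is trivial if $p<0$. ∎

**A family of chains.** For a symmetric matrix $D$, define its largest hook and corner norms by

$$\operatorname{hk}(D)=\max_j\|\Pi_jD\Pi_j-\Pi_{j+1}D\Pi_{j+1}\|,\qquad\operatorname{cr}(D)=\max_j\|(\mathrm{Id}-\Pi_j)D\Pi_j\|,$$

where projections beyond the last index are zero. The $j$-th hook has norm at most $|D_{jj}|+|\Pi_{j+1}De_j|$.

Let $n=d-1$. Let $D_0$ be a symmetric $n\times n$ matrix with a unit eigenvector $e$ and eigenvalue $\theta$. Given $\mu$, $a$ and $b>0$, set

$$D=\begin{pmatrix}D_0&be\\be^T&0\end{pmatrix},\qquad
\begin{aligned}S_j&=\mu\,\mathrm{Id}+D-\Pi_{j+1}D\Pi_{j+1}\quad(j<d),\\S_d&=\mu\,\mathrm{Id}+D+(a-\mu)e_de_d^T.\end{aligned}\tag{17}$$

This is a chain of the form in Lemma 12, with $c=\mu+\theta$. We have

$$\operatorname{hk}(D)\le\operatorname{hk}(D_0)+b|e|_\infty,\qquad\operatorname{cr}(D)\le\operatorname{cr}(D_0)+b.$$

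For $j<d$, the matrix $S_j\Pi_j$ is the sum of $\mu\Pi_j$, the $j$-th hook and the $j$-th corner. The range of the corner is orthogonal to those of the other two terms. Suppose that $\operatorname{hk}(D)\le r$, $\mu=\lambda+r$ and $a=\lambda$. Then the chain is admissible

$$\text{for (P) if }\lambda+2r\le L,\qquad\text{for (O) if }(\lambda+2r)^2+\operatorname{cr}(D)^2\le L^2.\tag{18}$$

We use two $n\times n$ matrices. Whenever $D_0$ is a multiple of one of them, $e$ is a top eigenvector of that matrix.

**The matrix $J_w$.** For an integer $w\ge1$, let

$$(J_w)_{ij}=\frac1{\pi(w+|i-j|)}=\frac1\pi\int_0^1t^{w-1}t^{|i-j|}\,dt.$$

It is positive semidefinite, because $(t^{|i-j|})$ is. Hilbert's inequality $\|(1/(k+l-1))_{k,l\ge1}\|\le\pi$ [10] gives $\operatorname{cr}(J_w)\le1$. Since $\sum_{k\ge1}(w+k)^{-2}\le1/w$, we have $\operatorname{hk}(J_w)\le w^{-1/2}$, and every row has Euclidean norm at most $1$.

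Testing with the constant vector, the top eigenvalue $\theta_w$ satisfies

$$\theta_w\ge\frac2\pi\sum_{k=1}^{n-1}\frac{1-k/n}{w+k}=\frac2\pi\ln d-O_w(1).$$

Every row sum of $J_1$ is at least $\frac1\pi\sum_{k=1}^n1/k$, so $\theta_1\ge\frac1\pi\ln d$ for all $d\ge2$. The bound on the row norms gives $|e|_\infty\le1/\theta_w$.

**The matrix $\Gamma$.** Let $x\in\mathbb R^n$ be the positive unit vector with $|\Pi_jx|^2=\sqrt{(n+1-j)/n}$. Put

$$\Gamma=\sum_{j<n}(e_jg_j^T+g_je_j^T),\qquad g_j=\frac{\Pi_{j+1}x}{|\Pi_{j+1}x|}.$$

Then $\operatorname{hk}(\Gamma)\le1$, and the top eigenvalue is at least

$$x^T\Gamma x=\frac2{\sqrt n}\sum_{k=1}^{n-1}\left(\frac{\sqrt k}{\sqrt k+\sqrt{k+1}}\right)^{1/2}=(1-o(1))\sqrt{2d}.$$

### A.4 Proofs of the main theorems

*Sharpness in Theorem 2.* Apply Proposition 3 to (17) with $\mu=a=0$. At $X=\Sigma_s^{1/2}$, the vertical vector $v=ee_d^T-s\,e_d(X^{-1}e)^T$ tends to $ee_d^T$ as $s\to0$. By (4), $\langle v,N_Xv\rangle\to\theta$, so $L_{\rm A}\ge\theta$.

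For $D_0=\Gamma$, we have $L_{\rm P}\le1+b+\delta$. For $D_0=J_w$, we have $L_{\rm O}\le1+w^{-1/2}+2b+\delta$. Let $d\to\infty$, and then let $b,\delta\to0$ and $w\to\infty$. ∎

*Proof of Theorem 5.* By Proposition 4 and (9), $\kappa_\bullet(h)=1-h\lambda$ for $h\le3/(2\Lambda_\bullet+\lambda)$, where

$$\Lambda_{\rm A}=L,\qquad\Lambda_{\rm O}=\omega_d\sqrt{L^2-\lambda^2}+2L,\qquad\Lambda_{\rm P}=\frac{L+\lambda}2+\frac{L-\lambda}2(\sqrt{2d}+2).\tag{19}$$

The second value comes from (7). The third comes from (6), applied to $\mathcal E-\frac{L+\lambda}4\operatorname{Tr}\Sigma$. This proves all the positive assertions. The negative ones follow from (16) with the chains below.

For (A), let $0<b\le(L-\lambda)/2$ and $c=L-b$. Take $S_1=\dots=S_{d-1}=c\,\mathrm{Id}+b(e_1e_d^T+e_de_1^T)$, which has spectrum in $[\lambda,L]$. Obtain $S_d$ by lowering the last diagonal entry to $\lambda$. Its spectrum lies in $[\lambda-b,L]$, so the chain is admissible. If $h>3/(2L+\lambda)$, then (16) applies for small $b$.

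For (O), write $b_0=\sqrt{L^2-\lambda^2}$ and fix $\tau$ with $b_0/(1+\varepsilon)<\tau<b_0$. Use (17) with $D_0=\tau J_w$ and $r=\tau w^{-1/2}+b$. For large $w$ and small $b$, both independent of $d$, condition (18) holds. If $h\ge(1+\varepsilon)h_{\rm O}$, then

$$hc\ge h\tau\theta_w\ge\frac32\,\frac{(1+\varepsilon)\tau}{b_0}\,(1-o(1)),$$

which exceeds $3/2$ for large $d$.

For (P), let $r=(L-\lambda)/2$ and fix $\tau$ with $r/(1+\varepsilon)<\tau<r$. Use $D_0=\tau\Gamma$ and $b=r-\tau$. Again (18) holds. For $h\ge(1+\varepsilon)h_{\rm P}$ and large $d$, we get $hc\ge\frac32(1+\varepsilon)(\tau/r)(1-o(1))>\frac32$. ∎

*Proof of Theorem 6(i).* The upper bound is the coupling argument of [1]. For horizontal $u$,

$$|u-hN_Xu|^2\le(1-2h\lambda+h^2L^2)|u|^2,$$

and we integrate along horizontal segments.

For the lower bound, fix $0<b<\sqrt{L^2-\lambda^2}$, and then $r>0$ with $(\lambda+2r)^2+b^2<L^2$. In (17), take $a=\lambda$, $\mu=\lambda+r$ and

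$$D_0=\tau J_1,\qquad\tau=\frac{2/h-\lambda-\mu}{\theta_1}.$$

As $d\to\infty$, we have $\operatorname{hk}(D)\le|\tau|+b/\theta_1\to0$ and $\operatorname{cr}(D)\le b+o(1)$. So (18) eventually holds. The choice of $\tau$ makes $m=p$, and (15) becomes $\kappa_{\rm O}(h)^2\ge(1-h\lambda)^2+h^2b^2$. Letting $b\uparrow\sqrt{L^2-\lambda^2}$ gives (2).

For (P), take $D_0=0$, $e=n^{-1/2}(1,\dots,1)^T$, $r=(L-\lambda)/2$ and $b=r\sqrt n$, with $a=\lambda$ and $\mu=\lambda+r$. The chain is admissible by (18). Here $p$ and $m$ are fixed while $\beta\to\infty$, so (15) diverges. ∎

*Proof of Theorem 6(ii).* The steps $h=3/(2\Lambda_\bullet+\lambda)$ from (19) show that $1-\inf_h\kappa_\bullet(h)$ is at least a constant multiple of $1/\chi$, $1/(\chi\ln d)$ and $1/(\chi\sqrt d)$, respectively. For (O), the step $h=\lambda/L^2$ in (2) also gives the lower bound $1/(2\chi^2)$.

We turn to the reverse inequalities. By (9), only steps $h<2/L$ matter, and $1-\kappa_\bullet(h)\le h\lambda$. This settles (A).

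For (P), use the last chain in the proof of part (i). There $|p|,|m|\le1$, so $\beta\ge2$ implies

$$\kappa_{\rm P}(h)\ge\frac{\beta^2-1}{\sqrt{\beta^2+1}}>1.$$

Contraction therefore requires $h<4/((L-\lambda)\sqrt{d-1})$, which settles (P).

For (O), steps $h\le24\pi/(L\ln d)$ give $1-\kappa_{\rm O}(h)\le24\pi/(\chi\ln d)$. The functionals behind (9) are totally $\lambda$-convex, so this also holds in the smaller class. It remains to treat $24\pi/(L\ln d)<h<2/L$.

Put $q=1-h\lambda$, $b=L/8$ and $\mu=\lambda+2b$. Since $\lambda\le L/4$ and $\theta_1\ge\frac1\pi\ln d$, we have $2b\le3q/h\le b\theta_1$. Hence there is $\tau\in[0,b]$ with $2b+\tau\theta_1=3q/h$. Use (17) with

$$D_0=\tau J_1,\qquad c=\lambda+\frac{3q}h,\qquad a=\lambda+\frac{b^2}{c-\lambda}\le\lambda+b.$$

Both $\operatorname{hk}(D)$ and $\operatorname{cr}(D)$ are at most $2b$, so $\|S_j\Pi_j\|\le\lambda+6b\le L$ for every $j$.

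For $j<d$, the matrix $D-\Pi_{j+1}D\Pi_{j+1}$ is the sum of a positive semidefinite leading block and an off-diagonal part of norm at most $2b$. Thus $S_j\succeq\lambda\,\mathrm{Id}$. The same holds for $S_d$. On the invariant plane $\operatorname{span}(e,e_d)$ this follows from the choice of $a$, and on its complement from $J_1\succeq0$.

Lemma 12 now applies within the totally $\lambda$-convex class, with $m=2q$ and $p=q-\beta^2/(3q)$. It gives

$$\kappa_{\rm O}(h)^2\ge\frac{(2q^2+\beta^2/3)^2}{4q^2+\beta^2}\ge q^2+\frac{\beta^2}{12}\ge1-2h\lambda+\frac{h^2L^2}{768}\ge1-\frac{768}{\chi^2}.$$

Combining the two ranges of $h$, we obtain

$$1-\inf_h\kappa_{\rm O}(h)\le\max\left\{\frac{24\pi}{\chi\ln d},\ \frac{768}{\chi^2}\right\}.\qquad∎$$
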